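# Compatible Logistic Working Models and the Rate of Semi-Supervised Estimation of Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Summary.** Semi-supervised estimators of the average treatment effect (ATE) often use two logistic regressions for a binary outcome, one on baseline covariates and treatment and one that adds surrogates. Their possible incompatibility is usually regarded as a nuisance. We ask what follows when they are compatible. Given informative surrogates with finitely many values and one continuous prognostic covariate, the distribution of the unlabeled data then confines the ATE to a finite set. This holds at every such distribution and requires no conditional independence. If that distribution is known, $n$ labels recover the ATE exactly, except with exponentially small probability. For $N$ records and arbitrary bounded surrogates, we determine the local minimax rate at each compatible distribution, allowing for misspecification of a given size, and construct an estimator that attains it. Under correct specification the rate is $N^{-1/2}$, however slowly $n$ grows, for every binary surrogate and for generic surrogates of any kind. At exceptional distributions it can be an arbitrarily small power of $N$.

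**Key words:** causal inference, differential misclassification, model compatibility, non-collapsibility, semi-supervised learning, surrogate outcomes.

## 1. Introduction

In studies based on electronic health records, a binary outcome $Y$ is often ascertained for only $n$ of $N$ patients, whereas covariates $X$, a treatment $T$ and post-treatment surrogates $W$ are recorded for everyone. Cheng, Ananthakrishnan and Cai (2018) estimate the ATE in this setting using an imputation model for $Y$ given $(W,X,T)$ and a baseline model for $Y$ given $(X,T)$. Their estimator converges at rate $n^{-1/2}$ and is locally efficient in an ideal model in which the distribution of $(W,X,T)$ is known. They note that two logistic models may be incompatible, and suggest flexible bases to reduce the conflict. But compatibility is a constraint linking the coefficients to the distribution of $(W,X,T)$, and it does not involve $Y$. We ask how much this constraint reveals about the ATE.

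In existing theory for surrogate-assisted estimation, unlabeled data reduce the variance while the labels set the rate. This is the case for the efficiency bounds of Kallus and Mao (2025) and for the nested linear models of Chen, Yan and Zhang (2026). Estimation without labels has relied on assumptions about how the surrogates arise. These include constant misclassification rates (Hausman, Abrevaya and Scott-Morton, 1998), independence of surrogates and covariates given $Y$ (Hong, Liao and Cai, 2019), and parametric error rates (Hochstedler and Wells, 2023). Duan et al. (2021) characterize identifiability for a binary surrogate with constant error rates, and leave differential misclassification for future work. Separately, it is well known that logistic models are not collapsible (Gail, Wieand and Piantadosi, 1984), and Wang and Louis (2003) construct mixing distributions that preserve the logistic form. We know of no work that uses the compatibility of two outcome regressions as a source of identification.

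In this paper we show that compatibility alone changes the rate of estimation. The main result is that, for surrogates with finitely many values, it leaves only finitely many values of the ATE, with no exceptional set of distributions. Sections 2.1–2.2 give the setting and this result. Sections 2.3–2.5 develop an estimator and its optimality, and Section 2.6 considers misspecification. Section 3 computes the rate in examples, and Section 4 contains some remarks. Formal statements and proofs are in the Web Appendices.

## 2. Method

### 2.1 Notations and Working Models

We observe independent copies of $(W,X,T)$ for $i=1,\ldots,N$, together with $Y_i\in\{0,1\}$ for $i\le n$. Let $C=(1,X^\top,T)^\top$, and let $Z=(C^\top,h(W,X,T)^\top)^\top$ for a fixed vector of basis functions $h$. With $g(u)=1/(1+e^{-u})$, the working models are
$$
\xi:=E(Y\mid W,X,T)=g(\gamma^\top Z),\qquad \mu:=E(Y\mid X,T)=g(\beta^\top C). \tag{1}
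$$
We omit the utility covariate of Cheng et al., which is not needed when the rest of the imputation model is correct. The propensity score is not modeled, but is assumed bounded away from 0 and 1. The target is $\Delta=E\{\mu(X,1)-\mu(X,0)\}$, which is the ATE under consistency and no unmeasured confounding.

Let $P_0$ satisfy (1) with $\theta=(\gamma,\beta)$ equal to $\theta_0$. Write $Q_0$ for its distribution of $(W,X,T)$ and $\Delta_0$ for its ATE. Expectations and $L^2$ norms $\|\cdot\|$ are under $P_0$ unless indicated. Limits are as $n\to\infty$ with $N\ge n$, and constants in $\lesssim$ and $\asymp$ may depend on $P_0$. We use the following conditions.

- **(A1)** $Z$ is bounded, $E(ZZ^\top)$ is nonsingular, and $\theta_0$ is interior to a compact box $\Theta$.
- **(A2)** $\mathrm{Var}\{g(\gamma_0^\top Z)\mid C\}\ge v_0>0$ almost surely.
- **(A3)** One covariate $X_1$ has a nonzero coefficient in $\beta_0$ and a nonatomic distribution given the other components $C_-$ of $C$. As a function of $X_1$, $h$ is piecewise polynomial with finitely many fixed knots.
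- **(A4)** No component of $h$ involves both $X_1$ and $W$, and the distribution of $W$ given $C$ is absolutely continuous with respect to that of $W$.

Condition (A2) says that the surrogates are informative. The requirements on $h$ allow the additive splines of Cheng et al. Condition (A4) is used only in Section 2.5.

### 2.2 What the Unlabeled Data Determine

Put $\rho_\theta=g(\gamma^\top Z)-g(\beta^\top C)$ and $m_\theta(C)=E(\rho_\theta\mid C)$. The two models are compatible at $\theta$ exactly when
$$
m_\theta(C)=0\quad\text{almost surely}. \tag{2}
$$
Equation (2) depends only on $Q_0$. It always has the trivial solutions $\gamma^\top Z=\beta^\top C$, in which the surrogates are uninformative. Call a solution in $\Theta$ *admissible* if $\mathrm{Var}\{g(\gamma^\top Z)\mid C\}>0$ almost surely and $X_1$ has a nonzero coefficient in $\beta$.

We show in Web Appendix B that **if $W$ takes finitely many values, then the admissible solutions contain only finitely many values of $\beta$**, and hence of the ATE (Theorem 1). This covers any finite collection of code indicators, capped counts or binned measurements. When $W$ has $K$ values, (2) leaves $K-2$ of the functions $P(W=k\mid C)$ free, and these need not even be continuous.

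Labels are still needed, since $-\theta$ solves (2) whenever $\theta$ does, but only to choose among isolated possibilities. In the ideal model where $Q_0$ is known, there is an estimator $\check\Delta$ with
$$
P_0(\check\Delta\ne\Delta_0)\lesssim e^{-cn}\quad\text{for some }c>0 \tag{3}
$$
(Corollary 1). Castelli and Cover (1995) found this exponential value of labels for mixtures that are assumed identifiable.

The result needs both models, since either one alone places no restriction on $Q_0$. It also depends on the link. With identity or log links, adding the same small constant to both treatment coefficients preserves (2) and changes the ATE. Finally, some restriction on $W$ is necessary. If $W$ is independent of $C$ and has the unbounded bridge distribution of Wang and Louis (2003), then $Eg(u+W)=g(\phi u)$ for all $u$ and some $\phi\in(0,1)$, so $\beta$ is unrestricted by (2).

### 2.3 Estimation Under the Compatibility Constraint

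From here on $W$ may be discrete or continuous. Choose a tolerance $\delta\in[0,n^{-1/2}]$ for error in (1), with $\delta=0$ expressing exact specification, and put $\epsilon=\max(N^{-1/2},\delta)$. Let $\hat\theta$ consist of the two logistic maximum likelihood estimates from the labeled data, computed over $\Theta$. With $\mathcal K(c,c')=\exp(-|c-c'|^2)$, define
$$
\tilde\theta=\operatorname*{argmin}_{\theta\in\Theta}\Big\{n|\theta-\hat\theta|^2+\frac1{\epsilon^2N^2}\sum_{i,j=1}^N\rho_{\theta,i}\,\rho_{\theta,j}\,\mathcal K(C_i,C_j)\Big\},\qquad
\tilde\Delta=\frac1N\sum_{i=1}^N\tau_{\tilde\beta}(X_i),
$$
where $\tau_\beta(X)$ is the difference between $g(\beta^\top C)$ at $T=1$ and at $T=0$.

The double sum is a kernel minimum distance criterion (Bierens, 1982; Li, Lu and Song, 2026). On its own it cannot separate $\theta_0$ from the trivial solutions. The first term does so.

### 2.4 Rate of Convergence and Optimality

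Let $D(\theta)=E\tau_\beta(X)-\Delta_0$ and
$$
\omega(a,b)=\sup\{|D(\theta)|:\theta\in\Theta,\ |\theta-\theta_0|\le a,\ \|m_\theta\|\le b\},\qquad r=\omega(n^{-1/2},\epsilon).
$$
We show in Web Appendix C that, under (A1) and (A2) alone, **$r$ is the local minimax rate at $P_0$ and $\tilde\Delta$ attains it** (Theorem 2). No rank condition is imposed, and the estimator does not need to know $\omega$. We always have $\epsilon\lesssim r\lesssim n^{-1/2}$. If (A3) holds and $W$ takes finitely many values, then
$$
r\lesssim\epsilon^{\kappa}\quad\text{for some }\kappa=\kappa(P_0)>0 \tag{4}
$$
(Corollary 2). With $\delta=0$ the error is therefore polynomially small in $N$, however slowly the number of labels grows.

Describing a rate by a modulus of continuity follows Donoho and Liu (1991). Rotnitzky et al. (2000) and Yang and Wu (2026) study rates under singular identification when an order of degeneracy is given. We avoid specifying such an order by using real analytic geometry, as Watanabe (2009) does for singular likelihoods.

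### 2.5 Asymptotic Linearity of $\tilde\Delta$

Write $\rho_0=\rho_{\theta_0}$, and let a dot denote the gradient at $\theta_0$. Call $P_0$ *nondegenerate* if the components of $\dot m(C)=E(\dot\rho\mid C)$ are linearly independent. Then $r\asymp\epsilon$. If also $\delta=0$ and $n/N\to0$, then
$$
N^{1/2}(\tilde\Delta-\Delta_0)=N^{-1/2}\sum_{i=1}^N\big\{\tau_{\beta_0}(X_i)-\Delta_0-\dot D^\top\Omega^{-1}B(C_i)\rho_{0,i}\big\}+o_p(1), \tag{5}
$$
where $B(c)=E\{\dot\rho\,\mathcal K(C,c)\}$ and $\Omega=E\{B(C)\dot\rho^\top\}$. The outcome does not appear in this influence function.

Under (A1)–(A4), every distribution with a binary surrogate is nondegenerate. For any other surrogate, an arbitrarily small change in the distribution of $W$ given $C$ produces nondegeneracy while preserving (1), $\theta_0$ and $\Delta_0$. These statements form Theorem 3.

### 2.6 Robustness Considerations

There is no conflict with the efficiency bound of Cheng et al., which leaves the distribution of $Y$ given $(W,X,T)$ unrestricted. The tolerance $\delta$ connects the two regimes. At a nondegenerate distribution the optimal rate is $\max(N^{-1/2},\delta)$. So when $n/N\to0$, the rate $n^{-1/2}$ can be improved exactly when the working models are trusted to within $o(n^{-1/2})$.

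An analyst unwilling to choose $\delta$ can take $\delta=0$, form the confidence interval $I$ of Cheng et al., and report the point of $I$ nearest to $\tilde\Delta$. Whenever $I$ covers $\Delta$, the resulting error is at most the smaller of $|\tilde\Delta-\Delta|$ and the length of $I$.

## 3. Examples

We illustrate the range of rates by exact calculation (Web Appendix D). Let $W\in\{1,\ldots,K\}$, let $h$ consist of indicators for all categories but one, and take $\delta=0$.

Suppose first that the baseline model holds and that $W$ is independent of $C$ given $Y$. Let $p_{yk}=P(W=k\mid Y=y)>0$, and assume that the log likelihood ratios $l_k=\log(p_{1k}/p_{0k})$ are not all zero. By Bayes' rule the imputation model holds automatically, with $\gamma_0^\top Z=\beta_0^\top C+l_W$. Thus (1) contains the classical misclassification model, although $\tilde\Delta$ does not assume it. If no $l_k$ is zero, then $r\asymp N^{-1/2}$.

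Suppose instead that some $l_k$ is zero, as for an indeterminate test result that is equally common in cases and controls. Provided that the ATE has a nonzero derivative in the intercept of $\beta$,
$$
r\asymp\min(n^{-1/2},N^{-1/4}).
$$
Here the ideal model permits exact recovery, yet the rate does not improve until $N\gg n^2$. Under (1), therefore, $N\gg n$ does not justify treating $Q_0$ as known.

Differential errors can slow the rate further. For each $M\ge2$ there is a distribution satisfying (A1)–(A4), with $K\le2M$, at which $r\gtrsim\min(n^{-1/2},N^{-1/(2M)})$. Hence no single exponent works in (4).

## 4. Discussion

Two logistic regressions, neither of which restricts the unlabeled data, together allow those data to locate the ATE. The identification comes from functional form, and Theorem 2 quantifies how accurate that form must be.

Our results concern fixed dimension and a fixed central distribution $P_0$. They are not uniform as the surrogates become uninformative. The criterion for $\tilde\theta$ is not convex, and we have not studied its computation or finite-sample behavior. We leave open the worst exponent in (4) for a given $K$, and whether Theorem 1 extends to all bounded surrogates.

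# Supporting Information

Web Appendix A collects four lemmas. Web Appendix B proves the identification result, Web Appendix C treats rates and asymptotic linearity, and Web Appendix D verifies the examples.

Since $Z$ is bounded and $g$ is bounded and holomorphic on $|\mathrm{Im}\,u|<\pi/2$, the map $\theta\mapsto m_\theta$ is analytic with values in $L^2$. In particular $\|m_\theta\|^2$ is real analytic, as is $D(\theta)$. We use three standard facts (Bierstone and Milman, 1988; van den Dries and Miller, 1996).

- **(F1)** The zeros of a real analytic function in a compact box form a finite union of connected analytic submanifolds.
- **(F2)** Let $S$ be a bounded set defined by finitely many inequalities between analytic functions on compact boxes, together with Boolean operations and quantifiers over such boxes. If $y$ is in the closure of $S$, there is an analytic curve with $y(0)=y$ and $y(t)\in S$ for small $t>0$.
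- **(F3)** Let $f_1,f_2$ be analytic near a closed ball, with $f_2$ vanishing at every zero of $f_1$ in the ball. Then $|f_2|\lesssim|f_1|^{a}$ on the ball for some $a>0$ (the Łojasiewicz inequality).

Let $\Lambda$ be the additive group of real polynomials in $x$ that vanish at 0. Of two distinct members, one exceeds the other by at least a positive multiple of $x$ for large $x$. The functions $e^p$, $p\in\Lambda$, are therefore linearly independent over $\mathbb C[x]$. The ring $\mathcal R$ of entire functions that they span over $\mathbb C[x]$ is thus the group ring $\mathbb C[x][\Lambda]$.

## Web Appendix A: Supporting Lemmas

Separating sigmoids by their poles is a familiar device in the identification of neural networks (Fefferman, 1994), and Lemma 1 is an algebraic version of it. The additional difficulty here is that the weights in (2) are arbitrary functions of $x$, with no analytic continuation. Lemma 2 replaces them by elements of $\mathcal R$.

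**Lemma 1.** *To each nonzero $A\in\mathcal R$ there corresponds a countable set $\mathcal C(A)$ of real polynomials with the following property. Let $r_1,\ldots,r_J$, $J\ge1$, be nonconstant real polynomials with $r_i\ne\pm r_j$ for $i\ne j$, and let $A_1,\ldots,A_J\in\mathcal R$ be nonzero. If $\sum_jA_j/(1+e^{r_j})\in\mathcal R$, then $r_j\in\mathcal C(A_j)$ for some $j$.*

*Proof.* Suppose that $e^p-z$ divides $A$, where $0\ne p\in\Lambda$ and $0\neq z\in\mathbb C$. Group the terms of $A$ by cosets of $\mathbb Zp$. Each group is a monomial times a Laurent polynomial in $e^p$ over $\mathbb C[x]$, and this Laurent polynomial must vanish at $z$. It therefore has at least two terms, so two exponents of $A$ differ by a nonzero integer multiple of $p$. This leaves countably many $p$, and finitely many $z$ for each. Let $\mathcal C(A)$ consist of the polynomials $d(p-\log|z|)$ for these pairs and $d=1,2,\ldots$.

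Now let $\Gamma\subset\Lambda$ be generated by the $r_j-r_j(0)$ and by the exponents occurring in the $A_j$ and in the sum. It is free abelian of finite rank. Write $r_j=a_j+d_jp_j$, where $a_j\in\mathbb R$, $d_j$ is a positive integer and $p_j$ is primitive in $\Gamma$. Relabel so that $d_1$ is largest, and write $\Gamma=\mathbb Zp_1\oplus\Gamma'$.

Put $z=\exp\{(\mathrm i\pi-a_1)/d_1\}$. Substituting $z$ for $e^{p_1}$ defines a homomorphism $\varphi$ from $\mathbb C[x][\Gamma]$ to the integral domain $\mathbb C[x][\Gamma']$, with kernel generated by $e^{p_1}-z$. We have $\varphi(1+e^{r_1})=0$.

For $j\ne1$ we claim that $\varphi(1+e^{r_j})\neq0$. If $p_j\ne\pm p_1$, then $\varphi(e^{r_j})$ is a nonconstant monomial. If $p_j=\pm p_1$, then
$$
\varphi(e^{r_j})=\exp\{a_j\pm(d_j/d_1)(\mathrm i\pi-a_1)\}.
$$
As $0<d_j/d_1\le1$, this equals $-1$ only if $d_j=d_1$ and $a_j=\pm a_1$. That would mean $r_j=\pm r_1$, which is excluded.

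Clearing denominators in the assumed relation and applying $\varphi$ now gives $\varphi(A_1)=0$. So $e^{p_1}-z$ divides $A_1$, and $r_1=d_1(p_1-\log|z|)\in\mathcal C(A_1)$. ∎

**Lemma 2.** *Let $\eta,q_1,\ldots,q_K$ be real polynomials in $x$ whose coefficients are analytic in $t$ on an open interval, and suppose that $\eta$ depends on $x$. Suppose that for each $x$ in an uncountable set $S\subset\mathbb R$ there is a probability vector $\{w_k(x)\}$ with*
$$
\sum_kw_k(x)\,g\{q_k(x,t)\}=g\{\eta(x,t)\}\ \text{ for all }t,\qquad\sum_{k:\,q_k\equiv\eta}w_k(x)<1 .
$$
*Then $\eta$ does not depend on $t$.*

*Proof.* Suppose that it does. Among those of $\eta,q_1,\ldots,q_K$ that depend on both $x$ and $t$, choose representatives $r_1=\eta,r_2,\ldots,r_J$ up to sign. Using $g(-u)=1-g(u)=1/(1+e^u)$, the identity becomes
$$
\sum_j\frac{c_j(x)}{1+e^{r_j(x,t)}}+\sum_lc'_l(x)\,b_l(t)=0\qquad\text{for }x\in S\text{ and all }t. \tag{6}
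$$
Here the $b_l$ are the constant 1 and the functions $g(q_k)$ with $q_k$ free of $x$. Terms free of $t$ are absorbed into the coefficient of 1. Moreover
$$
c_1(x)=1-\sum_{q_k\equiv\eta}w_k(x)+\sum_{q_k\equiv-\eta}w_k(x)>0 .
$$

For each $t$, regard $u_t=(\{1+e^{r_j(\cdot,t)}\}^{-1},b_l(t))_{j,l}$ as a vector over the fraction field of $\mathcal R$. Suppose that the first unit vector were a finite linear combination of the $u_t$. The denominators involved have countably many zeros, so the combination could be evaluated at some $x\in S$. Then (6) would give $c_1(x)=0$, which is false.

Hence some linear functional annihilates every $u_t$ but not the first unit vector. Clearing its denominators gives $A_1,\ldots,A_J\in\mathcal R$, not depending on $t$, such that $A_1\ne0$ and
$$
\sum_j\frac{A_j}{1+e^{r_j(\cdot,t)}}\in\mathcal R\qquad\text{for every }t .
$$
Discard the terms with $A_j=0$. A nonconstant analytic function on an interval takes each value at most countably often. So for all but countably many $t$, the remaining $r_j(\cdot,t)$ are nonconstant, distinct up to sign, and outside $\mathcal C(A_j)$. This contradicts Lemma 1. ∎

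Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathcal K$, and put $G(\theta)=E\{\rho_\theta\mathcal K(C,\cdot)\}=E\{m_\theta(C)\mathcal K(C,\cdot)\}$.

**Lemma 3.** *Under (A1):*

*(i) $\|m_\theta\|\lesssim\|G(\theta)\|_{\mathcal H}$ in a neighborhood of $\theta_0$.*

*(ii) For each $A\ge1$, $\omega(Aa,Ab)\lesssim\omega(a,b)$ for all sufficiently small $a,b>0$.*

*Proof.* The bounded linear map $f\mapsto E\{f(C)\mathcal K(C,\cdot)\}$ is injective on $L^2$, since the Gaussian has a nowhere vanishing Fourier transform. If (i) fails, (F2) gives an analytic curve $(\theta(t),s(t))$ starting at $(\theta_0,0)$ with $\|G(\theta(t))\|_{\mathcal H}^2<s(t)\|m_{\theta(t)}\|^2$ for small $t>0$. Write $m_{\theta(t)}=t^jf+O(t^{j+1})$ with $f\ne0$. By injectivity, the ratio of the two norms has a positive limit. This contradicts $s(t)\to0$.

If (ii) fails, (F2) gives an analytic curve $(a,b,s,\theta)(t)$ starting at $(0,0,0,\theta_0)$ along which, for small $t>0$,
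$$
|\theta-\theta_0|\le Aa,\qquad\|m_\theta\|\le Ab,\qquad\omega(a,b)<s|D(\theta)| .
$$
Each of $|\theta(t)-\theta_0|$, $\|m_{\theta(t)}\|$ and $|D(\theta(t))|$ is either identically zero or asymptotic to a positive multiple of $t^j$ for some $j\ge1$. For small $t$, the point $\theta(t/(2A))$ therefore satisfies the constraints defining $\omega(a(t),b(t))$, and $|D(\theta(t/(2A)))|\gtrsim|D(\theta(t))|$. This again contradicts $s(t)\to0$. ∎

**Lemma 4.** *Under (A1)–(A4), if $v^\top\dot\rho=\lambda(C)\rho_0$ almost surely for some function $\lambda$, then $v=0$.*

*Proof.* Write $v=(v_\gamma,v_\beta)$, $\eta=\beta_0^\top C$ and $f_0=v_\beta^\top C$. Draw $W^-$ and $W^+$ independently from the distribution of $W$ given $C$. Let $q_\pm$ and $f_\pm$ be the corresponding values of $\gamma_0^\top Z$ and $v_\gamma^\top Z$. By (2) and (A2), the event $\mathcal E=\{q_-<\eta<q_+\}$ has positive probability given $C$, almost surely.

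The hypothesis gives $g'(q_\pm)f_\pm-g'(\eta)f_0=\lambda\{g(q_\pm)-g(\eta)\}$. Eliminating $\lambda$ and multiplying by $(1+e^{q_-})(1+e^{q_+})(1+e^\eta)$ yields
$$
(e^\eta-e^{q_-})g(q_+)f_++(e^{q_+}-e^\eta)g(q_-)f_--(e^{q_+}-e^{q_-})g(\eta)f_0=0. \tag{7}
$$
By (A3) and (A4), $X_1$ is nonatomic given $(C_-,W^-,W^+)$. Almost surely, then, (7) holds at uncountably many points of the knot interval containing $X_1$, with these other variables fixed. It therefore holds identically in $x$ for the polynomials that represent $\eta,q_\pm,f_0,f_\pm$ on that interval. On $\mathcal E$, (A4) makes $q_+-q_-$ a positive constant. We show that $f_0=f_\pm=0$ on $\mathcal E$.

If $\eta-q_-$ is constant in $x$, the three differences of exponentials in (7) are nonzero constant multiples of $e^\eta$. The functions $g(q_+)$, $g(q_-)$ and $g(\eta)$ have disjoint infinite sets of complex poles, so the three polynomials $f_+,f_-,f_0$ vanish.

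Otherwise, clear denominators to obtain an identity in $\mathcal R$. For any real linear functional $\ell$ on $\Lambda$, there is a homomorphism of $\mathcal R$ that evaluates polynomial coefficients at $X_1$ and sends $e^p$ to $e^{\ell(p)}$. Applying it shows that (7) persists when $f_0,f_\pm$ are held fixed and each $q\in\{\eta,q_-,q_+\}$ is replaced by $q(0)+\ell\{q-q(0)\}$. Choosing $\ell$ to make $\eta=q_-$ gives $f_-=f_0$, and choosing it to make $\eta=q_+$ gives $f_+=f_0$. At the realized point, strict concavity of $y/(1+y)$ then makes the left side of (7) a nonzero multiple of $f_0$. So all three vanish.

Since $P(\mathcal E\mid C)>0$, it follows that $v_\beta^\top C=0$ and $\lambda(C)=0$ almost surely. Then $v_\gamma^\top Z=0$ almost surely, and (A1) gives $v=0$. ∎

## Web Appendix B: Identification from the Unlabeled Data

**Theorem 1.** *Assume (A1) and (A3), and let $W$ take finitely many values. Then $\beta$ takes finitely many values on the set of admissible solutions of (2).*

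*Proof.* By (F1), $\{\theta\in\Theta:\|m_\theta\|^2=0\}$ is a finite union of connected analytic manifolds. It suffices to show that $\beta$ is constant on any of them that contains an admissible point $\theta^*$.

Let $\theta(t)$ be an analytic curve in such a manifold with $\theta(0)=\theta^*$. Almost surely $m_{\theta(t)}(C)=0$ for all rational $t$, and hence for all $t$ by continuity. Fix $C_-$ outside a null set. By (A3), some knot interval contains uncountably many values $x$ of $X_1$ at which this identity holds and $\mathrm{Var}\{g(\gamma^{*\top}Z)\mid C\}>0$.

On that interval let $q_k(x,t)$ be $\gamma(t)^\top Z$ at the $k$th value of $W$, let $w_k(x)$ be the conditional probability of that value, and let $\eta(x,t)=\beta(t)^\top C$. Admissibility implies that $\eta$ depends on $x$ and that $\sum_{q_k\equiv\eta}w_k(x)<1$. By Lemma 2, the polynomial $\eta$ is free of $t$.

Thus $\{\beta(t)-\beta(0)\}^\top C=0$ almost surely, and $\beta(t)=\beta(0)$ by (A1). Taking straight lines in a chart shows that $\beta$ is constant near $\theta^*$ in the manifold. By the identity theorem it is constant on the whole manifold. ∎

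**Corollary 1.** *Assume (A1)–(A3), and let $W$ take finitely many values. Let $\check\theta$ be a solution of (2) in $\Theta$ nearest to $\hat\theta$, and let $\check\Delta=\int\tau_{\check\beta}\,dQ_0$. Then (3) holds.*

*Proof.* By (A2) and (A3), every solution sufficiently near $\theta_0$ is admissible. By Theorem 1 there is then a $b>0$ such that
$$
m_\theta=0\ \text{ and }\ |\theta-\theta_0|\le2b\quad\Longrightarrow\quad\beta=\beta_0. \tag{8}
$$
Since $|\check\theta-\theta_0|\le2|\hat\theta-\theta_0|$, an error requires $|\hat\theta-\theta_0|>b$. The sum of the two expected log likelihoods is continuous on $\Theta$ and has the unique maximizer $\theta_0$. The individual log likelihood terms are uniformly bounded and Lipschitz in $\theta$. Hoeffding's inequality on a finite net of $\Theta$ therefore gives $P_0(|\hat\theta-\theta_0|>b)\lesssim e^{-cn}$. ∎

## Web Appendix C: Rate of Convergence and Asymptotic Linearity of $\tilde\Delta$

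For a distribution $P$, write $Q$, $\xi_P$, $\mu_P$ and $\Delta(P)$ for its unlabeled distribution, regression functions and ATE. For fixed $L\ge1$, let $\mathcal P_n(L)$ consist of those $P$ such that, for some $\theta\in\Theta$,
$$
\tfrac12\le\frac{dQ}{dQ_0}\le2,\qquad\chi^2(Q,Q_0)\le\frac LN,\qquad|\theta-\theta_0|\le\frac L{\sqrt n},
$$
$$
\|\xi_P-g(\gamma^\top Z)\|\le\delta,\qquad\|\mu_P-g(\beta^\top C)\|\le\delta .
$$

**Theorem 2.** *Under (A1) and (A2), $\epsilon\lesssim r\lesssim n^{-1/2}$, and for every $L$,*
$$
\lim_{A\to\infty}\limsup_n\sup_{P\in\mathcal P_n(L)}P\{|\tilde\Delta-\Delta(P)|>Ar\}=0 .
$$
*For $L\ge2/v_0$ there is a $c>0$ such that, with the infimum over all estimators,*
$$
\liminf_n\ \inf_{\hat\Delta}\sup_{P\in\mathcal P_n(L)}P\{|\hat\Delta-\Delta(P)|\ge cr\}>0 .
$$

*Proof.* Since $D$ is Lipschitz, $r\lesssim n^{-1/2}$. Adding $\epsilon$ to the treatment coefficient of $\beta_0$ gives $\|m_\theta\|\le\epsilon$ and $D(\theta)\gtrsim\epsilon$. Hence $r\gtrsim\epsilon$.

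*Upper bound at $P_0$.* Put $\hat G(\theta)=N^{-1}\sum_i\rho_{\theta,i}\mathcal K(C_i,\cdot)$, so that the criterion is $n|\theta-\hat\theta|^2+\epsilon^{-2}\|\hat G(\theta)\|^2_{\mathcal H}$. The process $\hat G-G$ and each of its partial derivatives are averages of bounded, centered, independent elements of $\mathcal H$. Their expected norms are thus $O(N^{-1/2})$, uniformly in $\theta$. The supremum of a smooth function on a box is bounded by a constant times the sum of the integrated norms of the function and its mixed partial derivatives. Consequently
$$
\sup_\Theta\|\hat G-G\|_{\mathcal H}=O_p(N^{-1/2}).
$$
The same argument applies to the derivatives of $\hat G$ and to the sample average of $\tau_\beta$.

Since $\hat\theta-\theta_0=O_p(n^{-1/2})$, the criterion is $O_p(1)$ at $\theta_0$, and hence at $\tilde\theta$. So $|\tilde\theta-\theta_0|=O_p(n^{-1/2})$ and $\|G(\tilde\theta)\|_{\mathcal H}=O_p(\epsilon)$. Lemma 3 gives $\|m_{\tilde\theta}\|=O_p(\epsilon)$ and then $D(\tilde\theta)=O_p(r)$. Thus $\tilde\Delta-\Delta_0=O_p(r)$ under $P_0$.

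*Uniformity.* For $P\in\mathcal P_n(L)$, with $\xi_0=g(\gamma_0^\top Z)$,
$$
\chi^2(P,P_0)=\chi^2(Q,Q_0)+E\Big\{\Big(\frac{dQ}{dQ_0}\Big)^2\frac{(\xi_P-\xi_0)^2}{\xi_0(1-\xi_0)}\Big\}\lesssim\frac1n .
$$
The likelihood ratio of the whole sample has second moment $\{1+\chi^2(P,P_0)\}^n\{1+\chi^2(Q,Q_0)\}^{N-n}\lesssim1$. By the Cauchy–Schwarz inequality,
$$
P(\mathcal A)\lesssim P_0(\mathcal A)^{1/2}\quad\text{for every event }\mathcal A. \tag{9}
$$

It remains to show that $|\Delta(P)-\Delta_0|\lesssim r$. Let $\theta$ correspond to $P$. We have $E_Q\{(\xi_P-\mu_P)\mathcal K(C,\cdot)\}=0$, $|\rho_\theta|\le1$ and $\|\mathcal K(C,\cdot)\|_{\mathcal H}=1$. Therefore $\|G(\theta)\|_{\mathcal H}\le4\delta+(L/N)^{1/2}$, and Lemma 3 gives $|D(\theta)|\lesssim r$. Positivity of the propensity score and the bound on $\chi^2(Q,Q_0)$ give $|\Delta(P)-\Delta_0-D(\theta)|\lesssim\epsilon$. This completes the upper bound.

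*Lower bound.* It suffices to find $P\in\mathcal P_n(L)$ with $|\Delta(P)-\Delta_0|\ge2cr$. Indeed, by (9), an estimator that is within $cr$ of $\Delta_0$ with $P_0$-probability close to one is also within $cr$ of $\Delta_0$ with $P$-probability at least one half. Let $\theta$ attain the supremum defining $r$.

If $\delta\le N^{-1/2}$, put $v_\theta(C)=\mathrm{Var}(\rho_\theta\mid C)$ and define
$$
\frac{dQ}{dQ_0}=1-\frac{m_\theta(C)\{\rho_\theta-m_\theta(C)\}}{v_\theta(C)},\qquad\xi_P=g(\gamma^\top Z).
$$
For large $n$ we have $v_\theta\ge v_0/2$ and $|m_\theta|\lesssim n^{-1/2}$ almost surely, so this density lies in $[1/2,2]$. The distribution of $C$ is unchanged, $E_Q(\rho_\theta\mid C)=0$, and $\chi^2(Q,Q_0)=E(m_\theta^2/v_\theta)\le2/(v_0N)$. Thus $P$ satisfies (1) exactly, lies in $\mathcal P_n(L)$, and has $|\Delta(P)-\Delta_0|=r$.

If $\delta>N^{-1/2}$, keep $Q=Q_0$. The choice $\xi_P=g(\gamma^\top Z)$ has $\mu_P=g(\beta^\top C)+m_\theta$ and moves the ATE by at least $r-c_1\delta$, for a constant $c_1$. The choice $\xi_P=\xi_0+\delta T$ moves it by $\delta$. Both lie in $\mathcal P_n(L)$ for large $n$, and one of them moves the ATE by at least $r/(1+c_1)$. ∎

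**Corollary 2.** *Under (A1)–(A3), if $W$ takes finitely many values, then (4) holds.*

*Proof.* By (8), $D$ vanishes at every zero of $\|m_\theta\|^2$ in a closed ball around $\theta_0$. Apply (F3). ∎

**Theorem 3.** *Assume (A1) and (A2), and for (ii) and (iii) also (A3) and (A4).*

*(i) If $P_0$ is nondegenerate, then $r\asymp\epsilon$. If also $\delta=0$ and $n/N\to0$, then (5) holds.*

*(ii) If $W$ is binary, then $P_0$ is nondegenerate.*

*(iii) In general, there is a bounded function $u(W,X,T)$ such that, for all sufficiently small $s\ne0$, the distribution $dP_s=(1+su)\,dP_0$ is nondegenerate, satisfies (1) at $\theta_0$, and has the same distribution of $C$ as $P_0$.*

*Proof.* (i) Nondegeneracy gives $|\theta-\theta_0|\lesssim\|m_\theta\|$ near $\theta_0$. Hence $r\lesssim\epsilon$ and $\tilde\theta-\theta_0=O_p(\epsilon)$. When $\delta=0$, the first-order condition is
$$
\langle\partial_\theta\hat G(\tilde\theta),\hat G(\tilde\theta)\rangle_{\mathcal H}=-(n/N)(\tilde\theta-\hat\theta)=o_p(N^{-1/2}).
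$$
The gradient of $G$ at $\theta_0$ is $B$. Its Gram matrix in $\mathcal H$ is $\Omega$, which is nonsingular by the injectivity noted in Lemma 3. Taylor expansion gives
$$
\Omega(\tilde\theta-\theta_0)=-N^{-1}\sum_iB(C_i)\rho_{0,i}+o_p(N^{-1/2}).
$$
Expanding $\tilde\Delta$ in $\tilde\beta$ gives (5).

(ii) If $v^\top\dot m=0$, then given $C$ both $v^\top\dot\rho$ and $\rho_0$ are centered functions of a binary variable, and the second is nonzero. They are therefore proportional, and $v=0$ by Lemma 4.

(iii) Let
$$
R=\dot\rho-\dot m-\rho_0\frac{E(\dot\rho\rho_0\mid C)}{E(\rho_0^2\mid C)},\qquad\Sigma(C)=E(RR^\top\mid C).
$$
For a bounded vector function $a(C)$, put $u=a^\top R$. Then $u$ is bounded and $E(u\mid C)=E(u\rho_0\mid C)=0$. So for small $s$, $P_s$ preserves (1) and the distribution of $C$, and $\dot m$ becomes $\dot m+s\Sigma a$.

Choose $a$ to maximize the rank of the Gram matrix of $\dot m+\Sigma a$. Suppose that $v^\top(\dot m+\Sigma a)=0$ for some $v\ne0$. If $\Sigma v=0$ almost surely, then $v^\top R=v^\top\dot m=0$, contrary to Lemma 4. So $v^\top\Sigma v>0$ on a set of positive probability.

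Since $C$ is nonatomic, this set has a subset $S$ of positive probability so small that deleting it leaves the null space of the Gram matrix unchanged. Replacing $a$ by $a+v$ on $S$ then removes $v$ from that null space and adds nothing to it. This contradicts maximality.

The Gram determinant of $\dot m+s\Sigma a$ is thus a polynomial in $s$ that is nonzero at $s=1$. It is therefore nonzero for all small $s\neq0$. ∎

## Web Appendix D: Rates for Categorical Surrogates

**Theorem 4.** *Let $W$ and $h$ be as in Section 3.*

*(i) Assume (A1) and (A3), and let $W$ be independent of $C$ given $Y$, with all $p_{yk}>0$ and the $l_k$ not all zero. If no $l_k$ is zero, then $r\asymp\epsilon$. If some $l_k$ is zero and $D$ has a nonzero derivative at $\theta_0$ in the intercept of $\beta$, then $r\asymp\min(n^{-1/2},\epsilon^{1/2})$.*

*(ii) For every $M\ge2$ there is a $P_0$ satisfying (1) and (A1)–(A4), with $K\le2M$, for which $r\gtrsim\min(n^{-1/2},\epsilon^{1/M})$.*

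*Proof.* (i) Put $\eta=\beta_0^\top C$ and $u=e^\eta$. Then $P(W=k\mid C)=p_{0k}(1+ue^{l_k})/(1+u)$, and (A2) holds. For a direction $v$, let $s_k$ be $v_\gamma^\top Z$ at $W=k$, and let $s_0=v_\beta^\top C$. The first two directional derivatives of $m_\theta$ at $\theta_0$ are
$$
m'(v)=g(\eta)\Big\{\sum_k\frac{p_{1k}s_k}{1+ue^{l_k}}-\frac{s_0}{1+u}\Big\},
$$
$$
m''(v)=g(\eta)\Big\{\sum_k\frac{p_{1k}s_k^2(1-ue^{l_k})}{(1+ue^{l_k})^2}-\frac{s_0^2(1-u)}{(1+u)^2}\Big\}.
$$
By (A3), an almost sure identity between the expressions in braces extends, for almost every $C_-$, to a meromorphic identity in $X_1$. Each denominator has infinitely many zeros and the $s_k$ are polynomials, so leading pole coefficients can be compared.

If $m'(v)=0$, the poles at $u=-1$ give $s_0=\sum_{l_k=0}p_{1k}s_k$. Suppose in addition that $m''(v)$ lies in the range of $m'$. Then the double poles must cancel. This gives $s_k=0$ whenever $l_k\ne0$, and $s_0^2=\sum_{l_k=0}p_{1k}s_k^2$. Since $\sum_{l_k=0}p_{1k}<1$, the Cauchy–Schwarz inequality forces every $s_k$ to vanish. So $v=0$.

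Now write $\theta-\theta_0=v+w$, with $v$ in the kernel of $m'$ and $w$ orthogonal to it. We have just shown that $m'(w)+m''(v)/2$ does not vanish on the compact set $|w|+|v|^2=1$. The Taylor remainder is $O(|v||w|+|w|^2+|v|^3)$. By homogeneity,
$$
\|m_\theta\|\asymp|w|+|v|^2\quad\text{near }\theta_0 .
$$
If no $l_k$ is zero, then $v_\beta=0$, so $|D(\theta)|\lesssim|w|\lesssim\|m_\theta\|$ and $r\asymp\epsilon$.

If $l_j=0$, the kernel contains the direction with $s_j=1$, $s_0=p_{1j}$ and all other $s_k=0$. At distance $t$ along it, $|D|\asymp t$ and $\|m_\theta\|\asymp t^2$. This gives the lower bound on $r$. The upper bound follows from $|D(\theta)|\lesssim|\theta-\theta_0|\lesssim\|m_\theta\|^{1/2}$.

(ii) Let $b(a,c)=\{c^jg^{(j)}(a)\}_{j=0}^{M-1}$. We claim that $b(1,1)$ is interior to the convex hull of $\{b(a,c):a,c\in\mathbb R\}$. Otherwise some $\lambda\ne0$ satisfies $\lambda^\top b(a,c)\ge\lambda^\top b(1,1)$ for all $a,c$. Let $j$ be the largest index with $\lambda_j\ne0$. The case $j=0$ is impossible because $g$ is strictly increasing. If $j\ge1$, we can make $\lambda_jc^jg^{(j)}(a)$ negative, using the sign of $c$ when $j$ is odd and the oddness of $g^{(j)}$ when $j$ is even. Letting $|c|\to\infty$ gives a contradiction.

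By Steinitz's theorem, an interior point of the convex hull of a set in $\mathbb R^M$ is interior to the hull of at most $2M$ points of that set. So $b(1,1)$ is a strictly positive convex combination of $K\le2M$ points $b(1+a_k,c_k)$ that affinely span $\mathbb R^M$. For $\eta$ near 1 there are consequently continuous positive weights $w_k(\eta)$, summing to one, with
$$
\sum_kw_k(\eta)\,c_k^j\,g^{(j)}(\eta+a_k)=g^{(j)}(\eta),\qquad j=0,\ldots,M-1. \tag{10}
$$

Let $X$ be uniform on $[0,1]$, let $T$ be an independent fair coin, and put $\eta=1+s(X+T)$ for a small fixed $s>0$. Set $P(W=k\mid C)=w_k(\eta)$ and $\xi=g(\eta+a_W)$. The case $j=0$ of (10) gives (1). The $a_k$ are not all equal, because the points affinely span $\mathbb R^M$. Hence (A1)–(A4) hold for a sufficiently large box $\Theta$.

Along the line $\gamma^\top Z=\eta+a_W+tc_W$, $\beta^\top C=\eta+t$, equation (10) gives $\|m_\theta\|\lesssim|t|^M$. Also $|D(\theta)|\asymp|t|$ for small $t$, since $g'$ is strictly decreasing on $[1,\infty)$. Taking $t$ to be a small multiple of $\min(n^{-1/2},\epsilon^{1/M})$ completes the proof. ∎
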